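# Minimizing a Convex Function over a Polytope Takes Θ(min{n, √(n ln(1/ε))}) Subproblems on Full Box Trust Regions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many trust region subproblems are needed to minimize a convex function to relative accuracy $\epsilon$ over a known polytope in $\mathbf R^n$. Each region is scaled by the slacks of a strictly feasible point, and the objective is available exactly on that region. For the *full box*, in which every slack may change by up to its own value, the answer is $\Theta(\min\{n,\sqrt{n\ln(1/\epsilon)}\})$. The logarithm in the path-following bound thus moves under the square root, and $O(n)$ subproblems give an exact solution. The lower bound holds for all randomized methods. The gain depends on the shape. For $e^{-\sqrt n}\le\epsilon\le1/n$, ellipsoids and boxes with a fixed fraction to the boundary need $\Omega(\sqrt n\ln(1/\epsilon))$ subproblems, already on the simplex. For nonconvex objectives and $e^{-n/1000}\le\epsilon\le10^{-3}$, finding an $\epsilon$-KKT point with the full box takes $\Theta(n/\epsilon)$ subproblems. All bounds count subproblems, not arithmetic operations.

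**Key-words:** Convex optimization, fraction to the boundary, interior point method, lower bound, oracle complexity, trust region method.

## 1 Introduction

Path-following methods solve a linear program with $m$ inequalities to accuracy $\epsilon$ in about $\sqrt m\ln(1/\epsilon)$ steps, each confined to an ellipsoid defined by the current slacks [19, 18]. In nonlinear programming the same scaling is used to define a trust region, on which a model of the problem is believed. Byrd, Gilbert and Nocedal [5] derive such a region in the form of a box, and then carry out their convergence analysis for an arbitrary norm. That analysis does not distinguish between shapes. In their final remarks they leave the choice of region open and suggest that non-symmetric shapes may be better.

In this paper we show that the shape changes the order of the number of steps, and we find that order. We consider the problem

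$$\min f(x)\quad\text{subject to}\quad x\in P=\{x\in\mathbf R^n: s(x)=b-A^\top x\ge0\},\tag{1.1}$$

where $P$ is bounded and has nonempty interior, and $A$ has $m$ nonzero columns. Except in §7, $f:\mathbf R^n\to\mathbf R$ is convex, with no smoothness assumption. The trust region at an interior point $x$ is

$$T(x)=\{y:\ -\tau s(x)\le s(y)-s(x)\le\Delta s(x)\},\qquad \tfrac12\le\tau\le1,\quad\Delta\ge\tfrac12 .\tag{1.2}$$

The parameter $\tau$ is the fraction to the boundary, and $\Delta$ limits the growth of the slacks. The restriction on the slacks in [5, (1.19)] is the case $\Delta=\tau<1$. We call $\tau=\Delta=1$ the full box. For comparison we also consider the regions

$$T_p(x)=\{y:\ \|S^{-1}(s(y)-s(x))\|_p\le1\},\qquad S=\operatorname{diag}(s(x)).\tag{1.3}$$

The region $T_2$ is the affine scaling ellipsoid, and $T_\infty$ is the full box.

To separate the effect of the shape from the quality of the model, we take the model to be perfect. A *query* at an interior point $x$ returns the restriction of $f$ to the trust region at $x$. An algorithm knows $P$, may use randomization, and may compute freely between queries. Let $\mathcal K(n,\epsilon,\tau,\Delta)$ be the least $K$ with the following property. For every polytope $P\subset\mathbf R^n$ there is an algorithm that makes at most $K$ queries and, for every convex $f$ with

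$$\max_Pf-\min_Pf\le1,\tag{1.4}$$

returns with probability at least $1/2$ a point $x\in P$ with $f(x)\le\min_Pf+\epsilon$.

Write $E=\ln(1/\epsilon)$ and $\Lambda=\ln(1/(1-\tau))$. Our main result, Theorem 6.1, gives the following orders of magnitude for $1+\mathcal K$ when $n$ is large.

| Trust region | Number of queries | Range |
|---|---|---|
| $\tau=1$ | $\min\{n/\Delta,\ \sqrt{nE/\Delta}\}$ | $0\le\epsilon\le\frac12$ and $\Delta\le n$ |
| $0<1-\tau\le n^{-5}$ | $E\sqrt{n/(\Delta\min\{E,\Lambda\})}$ | $0<\epsilon\le1/n$, and this number is at most $n/\Delta$ |
| $\tau<1$ and $\Delta$ fixed | $\sqrt n\,E$ | $e^{-\sqrt n}\le\epsilon\le1/n$ |

On the simplex, the last line also holds for $T_p$ with any fixed $2\le p<\infty$. At $\epsilon=e^{-\sqrt n}$, for example, the ellipsoid needs order $n$ queries there and the full box needs order $n^{3/4}$.

The method that attains the first line keeps two points. One is the approximate solution $y$. The other is a center $c$, which learns from the multipliers which slacks need room to grow.

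**Algorithm Outline**

Start with $y$ and $c$ at the analytic center of $P$, and repeat the following steps.

1. Minimize $f$ over the trust region at a point between $y$ and $c$, and call the solution $y$.
2. Use the multipliers of the upper bounds in (1.2) to combine the slacks into one affine function.
3. Move $c$ a short distance so as to increase this function.

Iteration $k$ removes a fraction $\min\{1,\Delta/r_k\}$ of the error, where $r_k$ is the ratio of the combined slack at the solution to the combined slack at $c$. A single ratio can be of order $n$. The update of $c$ ensures, however, that the *sum* of the first $K$ ratios is only $O(n+K)$. For $K\le n$ the error therefore decays like $\exp(-\text{const}\cdot\Delta K^2/n)$.

The algorithm is described in §2 and analyzed in §§3–4. In §5 it is combined with a decreasing barrier parameter to treat $\tau<1$. The lower bounds are proved in §6, and nonconvex objectives are treated in §7.

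### 1.1 Relation to other methods

Path following with a $\nu$-self-concordant barrier takes $O(\sqrt\nu\ln(\nu/\epsilon))$ steps [18]. One can take $\nu=n$ with the universal barrier [14], and nearly so with a barrier that is efficiently computable [13]. Proximal path following [20] extends such bounds to nonsmooth convex objectives. This gives $O(\sqrt n\ln(n/\epsilon))$ queries for (1.1), which is the best earlier bound we know in the present model when $\epsilon$ is small. The trust region method of [12] solves linear programs exactly, in a number of steps that depends on a condition number of the matrix. The lower bounds of [9, 2, 3] concern methods that stay near a central path, which ours does not.

Solving the true problem on a sequence of boxes goes back to the Boxstep method [15]. The closest complexity result is that of Carmon et al. [6], who count exact minimizations over Euclidean balls. Their bounds depend on the ratio of the distance to the solution to the radius of the ball, whereas ours are affine invariant. For nonconvex problems, upper bounds for barrier methods are given in [22, 11, 10].

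Several of our tools are borrowed. Lemma 4.4 is a form of the regret bound of Abernethy, Hazan and Rakhlin [1], applied to functions normalized as in portfolio selection [8]. Adapting to the constraints that block progress recalls Clarkson's algorithm [7]. Coupling two sequences is standard in accelerated methods [17, 4]. Our convex examples are chains in the style of Nemirovski [16], and the nonconvex one hides a path as in Vavasis [21]. To our knowledge, the rate $\exp(-\text{const}\cdot K^2/n)$, its dependence on the shape, and the matching lower bounds are new.

*Notation.* The $i$-th component of a vector $z$ is $z^{(i)}$, and $a^+=\max\{0,a\}$. We put $R=1+\Delta$, so that $R\le3\Delta$. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

## 2 Algorithm for the Convex Problem

We describe the algorithm for a lower semicontinuous convex function $\psi:P\to\mathbf R\cup\{+\infty\}$ that is finite on $\operatorname{int}P$. The centers are confined to a closed convex set $\mathcal C$ that meets $\operatorname{int}P$. Until §5 the reader may take $\psi=f$ and $\mathcal C=\mathbf R^n$.

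### 2.1 The trust region step

Given $y_{k-1}\in P$ and $c_k\in\operatorname{int}P$, define

$$x_k=\frac{y_{k-1}+\Delta c_k}{1+\Delta},\qquad \sigma_k=Rs(x_k)=s(y_{k-1})+\Delta s(c_k).\tag{2.1}$$

The new iterate $y_k$ minimizes $\psi$ over $T(x_k)$. That is, it solves

$$\min\psi(y)\quad\text{subject to}\quad(1-\tau)s(x_k)\le s(y)\le\sigma_k.\tag{2.2}$$

We also need a Lagrange multiplier for the upper bounds.

**Multiplier Condition.** *The vector $u_k\ge0$ satisfies*

$$\psi(y_k)\le\psi(y)+u_k^\top(s(y)-\sigma_k)\quad\text{for all }y\text{ with }s(y)\ge(1-\tau)s(x_k).\tag{2.3}$$

### 2.2 The update of the center

Let $F$ be a $\nu$-self-concordant barrier for $P$. The logarithmic barrier $-\sum_i\ln s^{(i)}$ has $\nu=m$, and the universal barrier has $\nu=n$ [14]. Put

$$\|d\|_x=(d^\top\nabla^2F(x)d)^{1/2},\qquad D(y,x)=F(y)-F(x)-\nabla F(x)^\top(y-x).$$

We use the following standard facts [18, Chapter 2], [17, Chapter 5]. For $x,y\in\operatorname{int}P$, $z\in P$, $0\le t<1$ and $\rho=\|y-x\|_x$,

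$$\|d\|_x\le1\ \Rightarrow\ x+d\in P,\qquad\quad \rho<1\ \Rightarrow\ \|y-x\|_y\le\frac{\rho}{1-\rho},\tag{2.4}$$

$$(\nabla F(y)-\nabla F(x))^\top(y-x)\ge\frac{\rho^2}{1+\rho},\qquad D(y,x)\ge\rho-\ln(1+\rho),\tag{2.5}$$

$$|\nabla F(x)^\top d|\le\sqrt\nu\,\|d\|_x,\qquad\nabla F(x)^\top(z-x)\le\nu,\tag{2.6}$$

$$F(x+t(z-x))\le F(x)-\nu\ln(1-t).\tag{2.7}$$

Applying the first part of (2.4) to $\pm2d$ shows that

$$\|d\|_x\le\tfrac12\ \Rightarrow\ x+d\in T(x).\tag{2.8}$$

The multiplier defines the combined slack

$$\ell_k(x)=\frac{u_k^\top s(x)}{u_k^\top s(c_k)},\tag{2.9}$$

with $\ell_k\equiv0$ if $u_k=0$. This function is affine, is nonnegative on $P$, and satisfies $\ell_k(c_k)\le1$. The new center is

$$c_{k+1}=\operatorname{argmin}\left\{D(c,c_k)-\tfrac1{10}\ell_k(c):\ c\in\mathcal C\cap\operatorname{int}P\right\}.\tag{2.10}$$

### 2.3 Detailed description of the algorithm

**Algorithm I.** Let $c_1$ minimize $F$ over $\mathcal C\cap\operatorname{int}P$. Set $y_0=c_1$ and $k=1$.

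1. Define $x_k$ and $\sigma_k$ by (2.1).
2. Compute a solution $y_k$ of (2.2) and a multiplier $u_k$ satisfying (2.3).
3. Compute $c_{k+1}$ from (2.9)–(2.10), increase $k$ by 1, and go to 1.

When $\mathcal C=\mathbf R^n$, each iteration makes one query and uses only the solution and the multiplier of the subproblem. Step 3 does not involve $f$ in that case. It minimizes a self-concordant function whose Newton decrement at $c_k$ is at most $1/10$, by (3.2) below.

## 3 Well-posedness of Algorithm I

We check that every step can be carried out and that the center moves only a short distance.

**Proposition 3.1.** *Algorithm I is well defined, and*

$$\|c_{k+1}-c_k\|_{c_k}\le\tfrac19,\qquad\ell_k(c_{k+1})\le\tfrac{10}9,\qquad F(c_{k+1})\le F(c_k)+\tfrac18\sqrt\nu.\tag{3.1}$$

*Proof.* The point $x_k$ is interior because $c_k$ is. The set $T(x_k)$ is compact and $\psi(x_k)$ is finite, so (2.2) has a solution with finite value. Since $s(x_k)<\sigma_k$, Slater's condition holds for the upper bounds, and a multiplier satisfying (2.3) exists. The functions that define $c_1$ and $c_{k+1}$ are strictly convex and tend to $+\infty$ at the boundary of $P$. These points therefore exist and are unique.

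By (2.4) and the nonnegativity of $\ell_k$ on $P$,

$$|\nabla\ell_k^\top d|\le\ell_k(c_k)\|d\|_{c_k}\le\|d\|_{c_k}\quad\text{for all }d.\tag{3.2}$$

The optimality condition for (2.10) is

$$\left(\nabla F(c_{k+1})-\nabla F(c_k)-\tfrac1{10}\nabla\ell_k\right)^\top(x-c_{k+1})\ge0\quad\text{for all }x\in\mathcal C.\tag{3.3}$$

Take $x=c_k$ and put $\rho=\|c_{k+1}-c_k\|_{c_k}$. Then (2.5) and (3.2) give $\rho^2/(1+\rho)\le\rho/10$, so $\rho\le1/9$. The second bound in (3.1) follows from (3.2). Finally, convexity, (2.6) and (2.4) give

$$F(c_{k+1})-F(c_k)\le\nabla F(c_{k+1})^\top(c_{k+1}-c_k)\le\sqrt\nu\,\frac\rho{1-\rho}\le\frac{\sqrt\nu}8.\qquad\square$$

## 4 Global analysis of Algorithm I

**Assumptions 4.1.** The function $\psi$ and the set $\mathcal C$ are as in §2, and $\mathcal C$ contains a minimizer $x_*$ of $\psi$ over $P$.

We write $\delta(x)=\psi(x)-\psi(x_*)$ and $r_k=\ell_k(x_*)$.

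**Theorem 4.2.** *Suppose that Assumptions 4.1 hold.*

(i) *If $\delta(c_k)\le V$ for $k=1,\dots,K$, then*

$$\delta(y_K)\le\delta(y_0)\exp\left(-\frac{\Delta K^2}{22\nu+2K}\right)+(1-\tau)KV.\tag{4.1}$$

(ii) *If $\tau=1$ and $\Delta\ge2$, then $y_K$ minimizes $\psi$ over $P$ for every $K\ge66\nu/\Delta$.*

(iii) *If $\tau=1$ and Step 1 is replaced by $x_k=c_k$, $\sigma_k=Rs(c_k)$, then for any $\Delta\ge\frac12$ some $y_k$ with $1\le k\le\lceil66\nu/\Delta\rceil$ minimizes $\psi$ over $P$.*

For $a>0$, the exponential in (4.1) is at most $e^{-a}$ when $K$ equals

$$K(a)=\left\lceil\max\left\{7\sqrt{\nu a/\Delta},\ 4a/\Delta\right\}\right\rceil.\tag{4.2}$$

The proof rests on two lemmas. The first relates the progress of an iteration to $r_k$.

**Lemma 4.3.** *Let $\theta_k=\min\{1,\Delta/r_k\}$, with $\theta_k=1$ if $r_k=0$. Then*

$$\delta(y_k)\le\tau(1-\theta_k)\,\delta(y_{k-1})+(1-\tau)\,\delta(x_k).$$

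*Proof.* Let $x=(1-\theta_k)y_{k-1}+\theta_kx_*$. By (2.1) and $s(y_{k-1})\ge0$, we have $s(x)-\sigma_k\le\theta_ks(x_*)-\Delta s(c_k)$. Hence

$$u_k^\top(s(x)-\sigma_k)\le(\theta_kr_k-\Delta)\,u_k^\top s(c_k)\le0.$$

The point $y=\tau x+(1-\tau)x_k$ satisfies $s(y)\ge(1-\tau)s(x_k)$. Since $s(x_k)\le\sigma_k$, it also satisfies $u_k^\top(s(y)-\sigma_k)\le0$. Thus (2.3) gives $\psi(y_k)\le\psi(y)$, and the claim follows by convexity. $\square$

The comparison point $y$ need not lie in the trust region. It only has to satisfy the one combination of the upper bounds selected by $u_k$. The second lemma shows that these combinations cannot all be restrictive.

**Lemma 4.4.** *For every $K\ge1$, we have $\sum_{k=1}^Kr_k\le22\nu+\frac43K$. This holds for any vectors $u_k\ge0$.*

*Proof.* Let $\hat x=\frac56x_*+\frac16c_1$, which lies in $\mathcal C\cap\operatorname{int}P$. By (3.3) and the definition of $D$,

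$$\begin{aligned}\tfrac1{10}\big(\ell_k(\hat x)-\ell_k(c_{k+1})\big)&\le(\nabla F(c_{k+1})-\nabla F(c_k))^\top(\hat x-c_{k+1})\\&=D(\hat x,c_k)-D(\hat x,c_{k+1})-D(c_{k+1},c_k).\end{aligned}$$

Summing over $k$, and using $D\ge0$ and (3.1), we obtain

$$\sum_{k=1}^K\ell_k(\hat x)\le10D(\hat x,c_1)+\tfrac{10}9K.$$

Because $c_1$ minimizes $F$ over $\mathcal C$, we have $\nabla F(c_1)^\top(\hat x-c_1)\ge0$. With (2.7) this gives $D(\hat x,c_1)\le\nu\ln6$. Finally, $\ell_k(\hat x)\ge\frac56r_k$ and $12\ln6<22$. $\square$

*Proof of Theorem 4.2.* (i) We have $\delta(y_0)\le V$ and $\delta(x_k)\le\max\{\delta(y_{k-1}),\delta(c_k)\}$. By Lemma 4.3 and induction, $\delta(x_k)\le V$ and $\delta(y_k)\le V$ for $k\le K$. The same lemma then gives

$$\delta(y_K)\le\delta(y_0)\prod_{k=1}^K(1-\theta_k)+(1-\tau)KV.\tag{4.3}$$

If some $r_k\le\Delta$, the product vanishes. Otherwise the Cauchy–Schwarz inequality gives

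$$\prod_{k=1}^K(1-\theta_k)\le\exp\Big(-\Delta\sum_{k=1}^K\frac1{r_k}\Big)\le\exp\Big(-\frac{\Delta K^2}{\sum_kr_k}\Big),$$

and Lemma 4.4 yields (4.1).

(ii) If $\delta(y_K)>0$, then (4.3) shows that $r_k>\Delta$ for all $k\le K$. By Lemma 4.4, $(\Delta-\frac43)K<22\nu$. Since $\Delta-\frac43\ge\Delta/3$, we get $K<66\nu/\Delta$.

(iii) Taking $y=x_*$ in (2.3) gives $\delta(y_k)\le(r_k-R)\,u_k^\top s(c_k)$. If none of $y_1,\dots,y_K$ is optimal, then $r_k>1+\Delta$ for all $k\le K$. By Lemma 4.4, $(\Delta-\frac13)K<22\nu$. Since $\Delta-\frac13\ge\Delta/3$, we again get $K<66\nu/\Delta$. $\square$

When $\tau=1$, a fixed fraction of the available decrease is enough. Let $u_k\ge0$ be arbitrary, and let $\underline\psi_k$ be the minimum over $P$ of the right side of (2.3). Suppose that $y_k\in P$ satisfies

$$\psi(y_{k-1})-\psi(y_k)\ge\gamma\,\big(\psi(y_{k-1})-\underline\psi_k\big)$$

for some $\gamma\in(0,1]$. The point $x$ in the proof of Lemma 4.3 shows that $\delta(y_k)\le(1-\gamma\theta_k)\delta(y_{k-1})$. Since $\theta_k\ge\Delta/(r_k+\Delta)$, Lemma 4.4 gives

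$$\delta(y_K)\le\delta(y_0)\exp\left(-\frac{\gamma\Delta K^2}{22\nu+(2+\Delta)K}\right).$$

## 5 Overall algorithm

When $\tau<1$, the last term of (4.1) limits the accuracy that one run can guarantee. We remove this limit by applying Algorithm I to a sequence of barrier problems, with the centers confined to a level set of $f$. Throughout this section (1.4) holds and $0<\epsilon\le\frac12$.

Let $x(\mu)$ minimize $\psi_\mu=f+\mu F$. Then $-\mu\nabla F(x(\mu))$ is a subgradient of $f$ at $x(\mu)$, and (2.6) gives

$$f(x(\mu))-\min_Pf\le\nu\mu.\tag{5.1}$$

**Lemma 5.1.** *Let $y\in\operatorname{int}P$. Then $\|x(\mu)-y\|_y\le\frac12$, so that a query at $y$ determines $x(\mu)$, in each of the following cases:*

(a) $\psi_\mu(y)-\psi_\mu(x(\mu))\le\mu/25$;

(b) $y=x(\bar\mu)$ *with* $\bar\mu=(1+1/(4\sqrt\nu))\mu$.

*Proof.* (a) The subgradient inequality gives $\psi_\mu(y)-\psi_\mu(x(\mu))\ge\mu D(y,x(\mu))$. Since $\frac13-\ln\frac43>\frac1{25}$, (2.5) implies $\|y-x(\mu)\|_{x(\mu)}<\frac13$. Now use (2.4).

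(b) Put $d=x(\mu)-y$ and $\rho=\|d\|_y$. Monotonicity of the subdifferential of $f$ gives

$$\mu\,(\nabla F(x(\mu))-\nabla F(y))^\top d\le(\bar\mu-\mu)\nabla F(y)^\top d.$$

By (2.5) and (2.6), $\rho^2/(1+\rho)\le\rho/4$, so $\rho\le\frac13$.

In both cases (2.8) shows that $x(\mu)$ is the minimizer of $\psi_\mu$ over $T(y)$. $\square$

By (1.4), case (a) applies to the minimizer of $F$ with $\mu=25$. Repeating case (b) then gives the classical count

$$O\big(\sqrt\nu\ln(\nu/\epsilon)\big),\tag{5.2}$$

for any region with property (2.8). For $\tau$ close to 1, the following method reduces $\mu$ much faster.

**Algorithm II.** Set $q=(1-\tau)^{1/5}$ and $\mu=25$. Compute $x(\mu)$ by a query at the minimizer of $F$.

1. If $\nu\mu\le\epsilon$, return $x(\mu)$.
2. Perform $K=K(\Lambda)$ iterations of Algorithm I with $\psi=\psi_{q\mu}$ and $\mathcal C=\{x:f(x)\le f(x(\mu))\}$.
3. Compute $x(q\mu)$ by a query at $y_K$, replace $\mu$ by $q\mu$, and go to 1.

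**Theorem 5.2.** *Suppose that $\nu\ge121$ and $5\ln\nu\le\Lambda\le5\nu/\Delta$. Then Algorithm II is well defined and returns a point with $f\le\min_Pf+\epsilon$ after*

$$O\left(\sqrt{\frac{\nu\Lambda}\Delta}\left(1+\frac{\ln(\nu/\epsilon)}\Lambda\right)\right)$$

*queries.*

*Proof.* The assumptions and (4.2) give $q\le1/\nu$, $K\le81\nu$ and $K=O(\sqrt{\nu\Lambda/\Delta})$.

Consider Step 2. Since $x(\mu)$ minimizes $f+\mu F$, it minimizes $F$ over $\mathcal C$. Thus $c_1=x(\mu)$ is known. Comparing the optimality of $x(\mu)$ and $x(q\mu)$ gives $f(x(q\mu))\le f(x(\mu))$. Hence $x(q\mu)\in\mathcal C$, Assumptions 4.1 hold, and $F(x(q\mu))\ge F(c_1)$.

By (3.1) and (2.8), $c_{k+1}\in T(c_k)$. One additional query at $c_k$ reveals $\mathcal C\cap T(c_k)$ and so determines $c_{k+1}$.

For $k\le K$, the inclusion $c_k\in\mathcal C$, (5.1) and (3.1) give

$$\delta(c_k)\le\nu\mu+q\mu K\sqrt\nu/8\le\nu\mu+11\sqrt\nu\,\mu\le2\nu\mu.$$

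We apply (4.1) with $V=2\nu\mu$ and $e^{-\Lambda}=1-\tau=q^5$ to obtain

$$\delta(y_K)\le2\nu\mu(1+K)q^5\le164\,\nu^{-2}q\mu\le q\mu/25.$$

Step 3 is therefore justified by Lemma 5.1(a). Each pass uses at most $2K+1$ queries, and there are at most $\lceil5\ln(25\nu/\epsilon)/\Lambda\rceil$ passes. The accuracy follows from (5.1). $\square$

## 6 Optimality of the algorithms

We now show that the upper bounds cannot be improved in the ranges given below.

**Theorem 6.1.** *Write $\mathcal K=\mathcal K(n,\epsilon,\tau,\Delta)$.*

(i) *If $\tau=1$, $0\le\epsilon\le\frac12$ and $\frac12\le\Delta\le n$, then*

$$1+\mathcal K=\Theta\big(\min\{n/\Delta,\ \sqrt{nE/\Delta}\}\big).$$

(ii) *Let $n$ exceed an absolute constant, and let $0<\epsilon\le1/n$ and $0<1-\tau\le n^{-5}$. Put*

$$M=E\sqrt{\frac n{\Delta\min\{E,\Lambda\}}}.$$

*If $M\le n/\Delta$, then $\mathcal K=\Theta(M)$.*

(iii) *Fix $\tau<1$ and $\Delta$. If $n$ is large and $e^{-\sqrt n}\le\epsilon\le1/n$, then $\mathcal K=\Theta(\sqrt nE)$. The same order of queries is necessary and sufficient on the simplex for the regions $T_p$ with fixed $2\le p<\infty$. Here the constants and the threshold for $n$ depend on $\tau$ and $\Delta$, or on $p$.*

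The rest of the section proves this theorem. All the hard problems have variables $z\in\mathbf R^N$, possibly among others, with $z\ge0$ and $\sum_iz^{(i)}\le1$ on $P$. They depend on a hidden sequence $i_1,\dots,i_J$ of distinct indices, chosen uniformly at random, where $1\le J\le N/2$.

We fix $h\in(0,1]$, levels $t_j=e^{-h(j-1)}$, and positive weights $a_1\ge\dots\ge a_J$ with sum 1.

**Definitions 6.2.** A *chain* is a sequence of convex functions $0=f_0\le f_1\le\dots\le f_J=f$ such that $f_j$ depends only on $i_1,\dots,i_j$, $\min_Pf=0$, and on $P$

$$f_j\ge t_j\big(1-z^{(i_j)}/a_j\big)\quad(1\le j\le J),\qquad f\le\max\{f_j,t_{j+1}\}\quad(0\le j<J).\tag{6.1}$$

A set $X\subset P$ is *$j$-live* if it contains a point at which $f_j<t_{j+1}$. At stage $j$, the indices other than $i_1,\dots,i_j$ are *unused*.

Taking $j=0$ in the second inequality shows that $f$ satisfies (1.4). If $X$ is not $j$-live, then $f=f_j$ on $X$.

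**Lemma 6.3.** *Consider a chain with $hJ<E$. Suppose that the following holds whenever $X$ is a trust region or a single point of $P$, $j<J$, and $X$ is $j$-live:*

$$\text{at most }N/8\text{ unused indices }i\text{ have }\max_Xz^{(i)}>ha_{j+1}/2.\tag{6.2}$$

*Then an algorithm that succeeds with probability at least $1/2$ using $K$ queries has $K+1\ge3J/8$.*

*Proof.* Fix the random choices of the algorithm, and treat its output as a last query whose region is a single point. We disclose the hidden indices in order and keep a counter $j$, initially 0.

When a region $X$ is queried, we increase $j$ and disclose $i_j$ for as long as $j<J$ and $X$ is $j$-live. When this stops, $f=f_j$ on $X$. Every answer, and hence every query, is therefore determined by the disclosed indices. Given the past, the next index is uniform among at least $N/2$ unused ones.

Suppose that $X$ is $j$-live and $i_{j+1}$ is disclosed. By (6.2), with probability at least $3/4$ we have $z^{(i_{j+1})}\le ha_{j+1}/2$ throughout $X$. In that case

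$$f_{j+1}\ge t_{j+1}(1-h/2)\ge t_{j+2}\quad\text{on }X,$$

and the disclosure stops. Each query thus increases the counter by at most $4/3$ in expectation.

If the output has $f\le\epsilon<t_{J+1}$, it is $j$-live for every $j$, and the counter reaches $J$. By Markov's inequality this has probability at most $4(K+1)/(3J)$. Averaging over the random choices of the algorithm completes the proof. $\square$

The first two applications use the simplex $P=\{z\in\mathbf R^n:z\ge0,\ \sum_iz^{(i)}\le1\}$, with $N=n$ and

$$f_j(z)=\max_{k\le j}\ t_k\big(1-z^{(i_k)}/a_k\big)^+.\tag{6.3}$$

This is a chain. The terms with $k>j$ are at most $t_{j+1}$ on $P$, and $f$ vanishes at the point with $z^{(i_k)}=a_k$ for all $k$.

In the proofs below, $\bar z$ denotes the $z$-part of the point at which $X$ is centered. A single point is its own center. The three lemmas are trivial if the stated $J$ is 0.

**Lemma 6.4.** *On the simplex, for any $\tau$, a successful algorithm has $K+1\ge3J/8$ with*

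$$J=\left\lfloor\min\left\{\frac n{16R},\ \sqrt{\frac{nE}{32R}}\right\}\right\rfloor.$$

*Proof.* Take $a_j=1/J$ and $h=\min\{1,E/(2J)\}$. On $X$ we have $z\le R\bar z$, and the components of $\bar z$ sum to at most 1. The number of indices counted in (6.2) is therefore at most $2RJ/h\le n/8$. $\square$

If most slacks must stay away from zero, a live region must have a center whose unused components are mostly small. This permits decreasing weights and a longer chain.

**Lemma 6.5.** *Let $0<\beta\le1$ and $n\ge256R/\beta$. Consider on the simplex any family of trust regions contained in $P$. Suppose that every point $z$ of the region centered at $\bar z$ satisfies $z\le R\bar z$, and satisfies $z^{(i)}\ge\beta\bar z^{(i)}$ for all but at most $n/16$ indices. Then a successful algorithm has $K+1\ge3J/8$ with*

$$J=\left\lfloor\min\left\{\frac n2,\ \frac E{32}\sqrt{\frac{\beta n}R}\right\}\right\rfloor.$$

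*Proof.* Take $h=16\sqrt{R/(\beta n)}\le1$, so that $hJ\le E/2$. Let $a_j$ be proportional to $e^{-hj/2}$.

Suppose that $z\in X$ has $f_j(z)<t_{j+1}$. Then $a_k-z^{(i_k)}\le a_kt_{j+1}/t_k$ for $k\le j$, and so

$$\sum_{i\text{ unused}}z^{(i)}\le\sum_{k>j}a_k+\sum_{k\le j}a_k\frac{t_{j+1}}{t_k}=a_{j+1}\sum_{k=1}^Je^{-h|k-j-1|/2}\le\frac{8a_{j+1}}h.$$

An index counted in (6.2) has $\bar z^{(i)}>ha_{j+1}/(2R)$. Unless it is one of the at most $n/16$ exceptional indices of $z$, it has $z^{(i)}>\beta ha_{j+1}/(2R)$. At most $16R/(\beta h^2)=n/16$ unused indices have this last property. Thus (6.2) holds. $\square$

This bound is weak when $1-\tau$ is very small. To obtain the logarithmic dependence on $1-\tau$, we add facets that force the center itself to carry the weights $a_k$, after a delay.

**Lemma 6.6.** *Let $\tau<1$, $n\ge3$ and $G=\Lambda+2\ln n$, and suppose that $841RG\le n$. There is a polytope in $\mathbf R^n$ on which a successful algorithm has $K+1\ge3J/8$ with*

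$$J=\left\lfloor\min\left\{\frac n6,\ \frac E{58}\sqrt{\frac n{RG}}\right\}\right\rfloor.$$

*Proof.* Take $N=\lfloor n/2\rfloor\ge n/3$, $h=29\sqrt{RG/n}\le1$ and $\gamma=h/G$. Then $hJ\le E/2$ and $G\ge2$. Let $a_j$ be proportional to $e^{-\gamma j}$.

*The polytope.* For $1\le j\le J+1$, define the affine function of two scalars

$$\pi_j(\zeta,\omega)=(j-1)\zeta+\sum_{k=j}^Ja_k-\omega.$$

For $j\le J$ we have $\pi_j-\pi_{j+1}=a_j-\zeta$. Let $P$ consist of the pairs $(z,w)\in\mathbf R^{2N}$ with

$$z\ge0,\qquad w\ge0,\qquad\sum_iz^{(i)}\le1,\qquad\pi_j(z^{(i)},w^{(i)})\ge0\quad\text{for all }i,j.$$

If $n$ is odd, add a variable in $[0,1]$ that plays no other role. The set $P$ is bounded, and it has interior points with $0<w<z$ small. Write $\Pi_j=\pi_j(z^{(i_j)},w^{(i_j)})$. This is one of the slacks, and on $P$

$$\Pi_j\ge a_j-z^{(i_j)}.\tag{6.4}$$

*The chain.* Put $\lambda_j=t_j/a_j$, which decreases with $j$, and define

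$$f_j=\max_{k\le j}\ \lambda_k\max\left\{0,\ a_k-z^{(i_k)},\ \Pi_k/J^2\right\}.$$

Choose $z^{(i_j)}=a_j$, choose $w^{(i_j)}$ so that $\Pi_j=0$, and set all other components to zero. This point is feasible, because $\pi_k(a_j,\omega)$ is smallest at $k=j$. Hence $\min_Pf=0$.

The first inequality in (6.1) is clear. For the second, fix a point of $P$ and let $\Phi=\max\{f_j,t_{j+1}\}$ there. For $l\le j$ we have $a_l-z^{(i_l)}\le\Phi/\lambda_{j+1}$. For $l>j$ we have $a_l\le a_{j+1}\le\Phi/\lambda_{j+1}$. It follows that, for $k>j$,

$$z^{(i_k)}\le\sum_{l\le j}(a_l-z^{(i_l)})+\sum_{l>j}a_l\le\frac{J\Phi}{\lambda_{j+1}},\qquad\sum_{l\ge k}a_l\le\frac{J\Phi}{\lambda_{j+1}}.$$

Therefore $\Pi_k\le J^2\Phi/\lambda_{j+1}$, and $\lambda_k\Pi_k/J^2\le\Phi$. Also $\lambda_k(a_k-z^{(i_k)})\le t_k\le\Phi$. Thus $f\le\Phi$, and we have a chain.

*Condition (6.2).* Let $X$ be $j$-live. At some point of $X$ we have $\Pi_k\le J^2a_kt_{j+1}/t_k$ for all $k\le j$. By (1.2), the slack $\Pi_k$ at the center is at most $e^\Lambda$ times this bound. Put $d=j+1-k$. Using (6.4), $\bar z\ge0$, and the inequality $\min\{1,v\}\le v^{2/G}$, we obtain

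$$a_k-\bar z^{(i_k)}\le a_k\min\{1,e^{G-hd}\}\le a_ke^{2-2\gamma d}=a_{j+1}e^{2-\gamma d}.$$

Consequently

$$\sum_{i\text{ unused}}\bar z^{(i)}\le\sum_{k\le j}(a_k-\bar z^{(i_k)})+\sum_{k>j}a_k\le\frac{(e^2+1)a_{j+1}}{1-e^{-\gamma}}\le\frac{17a_{j+1}}\gamma.$$

Since $z\le R\bar z$ on $X$, the number of indices counted in (6.2) is at most

$$\frac{34R}{\gamma h}=\frac{34n}{841}\le\frac n{24}\le\frac N8.\qquad\square$$

We can now collect the pieces.

*Proof of Theorem 6.1.* For the upper bounds on $\mathcal K$ we use a barrier with $\nu=n$.

(i) Lemma 6.4 gives the lower bound. If $E\le n/\Delta$, Theorem 4.2(i) gives $\mathcal K\le K(E)=O(\sqrt{nE/\Delta})$. Otherwise we use Theorem 4.2(iii) and return the best iterate.

(ii) From $\sqrt{nE/\Delta}\le M\le n/\Delta$ we get $E\le n/\Delta$. Hence $M\ge E\ge\ln n$, and additive constants can be ignored.

If $\Lambda\ge5E$, run Algorithm I with $\psi=f$ and $\mathcal C=\mathbf R^n$ for $K=K(E+1)$ iterations. Then $K=O(M)=O(n)$ and $1-\tau\le\epsilon n^{-4}$. For large $n$, (4.1) with $V=1$ gives accuracy $\epsilon$. If $\Lambda<5E$, Theorem 5.2 applies and gives $O(E\sqrt{n/(\Delta\Lambda)})=O(M)$ queries.

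For the lower bound, Lemma 6.4 gives $\Omega(\sqrt{nE/\Delta})$, which is $\Omega(M)$ if $\Lambda\ge10^{-4}E$. Otherwise $G\le1.4\Lambda\le1.4\cdot10^{-4}n/\Delta$, so $841RG\le n$. Lemma 6.6 then gives $\Omega(\min\{n,M\})=\Omega(M)$.

(iii) The upper bound is (5.2). For $T_p$ with $p\ge2$, property (2.8) holds for the logarithmic barrier, which has $\nu=n+1$ on the simplex.

The lower bound is Lemma 6.5. For the box, take $\beta=1-\tau$. For $T_p$, take $R=2$ and $\beta=\frac12$. At most $2^p$ slacks can fall below half their value, and $2^p\le n/16$ for large $n$. $\square$

## 7 Nonconvex objectives

The method of [5] is intended for nonconvex problems, so we ask whether the square root survives without convexity. Let $f$ be continuously differentiable and satisfy (1.4). We call $x\in P$ an *$\epsilon$-KKT point* if

$$\Gamma(x)=\max_{y\in P}\nabla f(x)^\top(x-y)\le\epsilon.$$

By linear programming duality, this means that $\nabla f(x)+A\lambda=0$ and $s(x)^\top\lambda\le\epsilon$ for some $\lambda\ge0$.

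**Theorem 7.1.** (i) *If $\tau=1$, an $\epsilon$-KKT point can be found with at most $1+(n+1)/(\Delta\epsilon)$ queries.*

(ii) *Let $\epsilon\le10^{-3}$ and $E\le10^{-3}n/\Delta$. For any $\tau$, there is a polytope in $\mathbf R^n$ on which finding an $\epsilon$-KKT point with probability at least $1/2$ requires $\Omega(n/(\Delta\epsilon))$ queries in the worst case.*

*Proof.* (i) Let $c$ be the centroid of $P$. The classical inclusion $P-c\subset-n(P-c)$ gives $s(y)\le(n+1)s(c)$ on $P$. Put $\rho=\epsilon/(n+1)$ and $y_0=c$. One query at $(y_{k-1}+\Delta c)/R$ suffices to find a solution $(y_k,\theta_k)$ of

$$\min f(y)+\rho\theta\quad\text{subject to}\quad0\le s(y)\le s(y_{k-1})+\theta s(c),\quad0\le\theta\le\Delta.$$

If $\theta_k=\Delta$, then $f(y_k)\le f(y_{k-1})-\rho\Delta$. By (1.4) this can happen at most $1/(\rho\Delta)$ times in succession. If $\theta_k<\Delta$, the optimality conditions give $u\ge0$ with $u^\top s(c)\le\rho$ and

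$$\nabla f(y_k)^\top(y_k-y)\le u^\top(s(y)-s(y_k))\le(n+1)\rho=\epsilon\quad\text{for all }y\in P.$$

(ii) *The problem.* Put $N=n-1$, $\kappa=16R+1$, and

$$W=\left\lfloor\frac N{2\kappa}\right\rfloor-1,\qquad J=\left\lfloor\frac N{512\kappa\epsilon}\right\rfloor,\qquad\beta=\frac1{16J}.$$

The assumptions give $2^W\ge1/\epsilon$, and hence $40\le J\le4^{W-1}$. Let

$$P=\Big\{(z,t):\ z\ge0,\ \sum_iz^{(i)}\le N,\ |t|\le J\Big\}.$$

Choose a $C^1$ function $\varphi:\mathbf R\to[0,\kappa]$ that vanishes outside $(0,W+1)$, equals $\kappa$ on $[1,W]$, and has $|\varphi'|\le2\kappa$. Draw $i_1,\dots,i_J$ independently and uniformly from $\{1,\dots,N\}$. Define

$$d_l=\big(\varphi(t-l)-z^{(i_l)}\big)^+,\qquad H=\sum_{l=1}^Jd_l^2,\qquad\chi=\big((1-H)^+\big)^2,$$

$$f(z,t)=\beta t-\big(\tfrac14+2\beta t\big)\chi.$$

On $P$ the factor $\frac14+2\beta t$ lies in $[\frac18,\frac38]$, so (1.4) holds.

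*Every $\epsilon$-KKT point has $t>J/2$ and $\chi>0$.* With $\lambda_l=4(\frac14+2\beta t)(1-H)^+d_l\ge0$, we have

$$\frac{\partial f}{\partial z^{(i)}}=-\sum_{l:\,i_l=i}\lambda_l,\qquad\frac{\partial f}{\partial t}=\beta(1-2\chi)+\sum_l\lambda_l\varphi'(t-l).$$

The measure $\Gamma$ is the sum of a nonnegative part for $z$ and one for $t$. At most $W+1$ of the $d_l$ are positive, and the corresponding components of $z$ sum to at most $(W+1)\kappa\le N/2$. The part for $z$ is therefore at least $\frac N2\max_l\lambda_l$. So at an $\epsilon$-KKT point, $\lambda_l\le2\epsilon/N$ for all $l$.

If $\frac14\le\chi\le\frac34$, then $\frac18\le H\le\frac12$. Some $l$ then has $\lambda_l\ge d_l/4\ge1/(4\sqrt{8N})>2\epsilon/N$, which is impossible. Hence $|1-2\chi|>\frac12$.

At most two of the numbers $\varphi'(t-l)$ are nonzero, so

$$\left|\frac{\partial f}{\partial t}\right|\ge\frac\beta2-\frac{8\kappa\epsilon}N\ge\frac\beta4.$$

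For $|t|\le J/2$ this gives $\Gamma\ge\beta J/8>\epsilon$. For $t<-J/2$ we have $\partial f/\partial t=-\beta$. For $t>J/2$ with $\chi=0$ we have $\partial f/\partial t=\beta$. In both of these cases $\Gamma\ge\beta J>\epsilon$, which proves the claim.

*The information in a query.* For a query centered at $(\bar z,\bar t)$, call an index $i$ *heavy* if $\bar z^{(i)}>16$. At most $N/16$ indices are heavy. If $\chi>0$ at a point $(z,t)$ of the region, then $d_l<1$ for all $l$. Since $z\le R\bar z$, it follows that

$$i_l\text{ is heavy for every }l\in\{1,\dots,J\}\text{ with }1\le t-l\le W.\tag{7.1}$$

We run the algorithm against the following simulation, again treating its output as a last query. At each query, disclose further indices in order, until one appears that is not heavy or all have been disclosed. Let $j$ be the number disclosed so far. Answer with $f$ where $t\le j+1$, and with $\beta t$ where $t>j+1$. This answer depends only on $i_1,\dots,i_j$.

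By (7.1), the answer is correct unless $W-1$ consecutive undisclosed indices are all heavy. The undisclosed indices are independent of the simulated run so far, so this event has probability at most $J\,16^{1-W}\le1/J$. Each query discloses at most $16/15$ indices in expectation.

If none of these events occurs, the true and simulated runs agree. A successful output then requires $j>J/2-1$, by the claim above and (7.1). The probability of success with $K$ queries is therefore at most

$$\frac{K+1}J+\frac{16}{15}\cdot\frac{K+1}{J/2-1}.$$

This is less than $1/2$ when $K+1\le J/10$. Since $J=\Omega(n/(\Delta\epsilon))$, the proof is complete. $\square$

## 8 Final Remarks

For linear constraints and exact models, the two sides of the trust region play different roles. When $\tau$ is close to 1, letting the slacks grow by a factor $1+\Delta$ has the effect of dividing the dimension by $\Delta$. This quantifies the advantage of non-symmetric regions suggested in [5]. Letting many slacks approach zero together moves $\ln(1/\epsilon)$ under the square root. A box with $\tau$ near 1 allows this and the affine scaling ellipsoid does not. The fraction to the boundary is usually sent to 1 for the sake of local convergence, and Theorem 6.1 shows that it also governs the global rate in this model.

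The model has two limitations. First, a subproblem (2.2) costs more than a linear system. For linear $f$ it is itself a linear program, so we make no claim about the arithmetic complexity of linear programming. Second, the regions are centered at feasible points. If arbitrary positive slacks were allowed, as in the infeasible iteration of [5], one box with $\tau=1$ could cover $P$. Our theorems therefore do not bound the iteration count of that method. The lower bounds do apply to every feasible method whose information about $f$ comes from within the regions considered, whatever model or merit function it uses.

Several cases remain open. We have not determined the exact order when $1-\tau$ tends to zero more slowly than $n^{-5}$, or when $\tau<1$ and $\epsilon$ is smaller than Theorem 6.1 allows. It would also be useful to know for which objectives quadratic models deliver the fixed fraction of decrease required at the end of §4.
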